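# Beyond Flat Pullbacks: Noise-Independent Geometry for Mixtures of Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-driven Riemannian metric should send its geodesics through high-likelihood regions, and it should remain comparable to the Euclidean metric. These requirements compete as the data concentrate near a branching or disconnected set. We show that both can be met.

Consider a finite mixture of cleanly intersecting manifolds observed with Gaussian noise of size $\sigma$. This includes Gaussian mixtures with arbitrary means, weights and signal covariances. On any bounded region, we construct a smooth metric whose shortest paths have nearly the largest minimum likelihood among all paths with the same endpoints. Its distortion is bounded independently of $\sigma$. For shared-mean Gaussian mixtures the guarantee is exact and global, and the distortion is also independent of the weights and the ambient dimension.

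Curvature is essential. Where two curves cross, any such metric of bounded distortion must have Ricci curvature below $-c\sigma^{-2}$ somewhere, and a flat pullback metric needs distortion at least $c/\sigma$.

## 1 Introduction

Score-based pullback geometry maps data to a Gaussian latent space and interpolates there along straight lines [2]. Its paths do not fall below the likelihood of their endpoints. They are stable when the map is close to an isometry [2, 3]. The construction is designed for data near one manifold.

Brinkmann et al. [1] ask which metric should replace it for a mixture of manifolds. They propose $P(z)^2$, where $P$ is the responsibility-weighted precision of a Gaussian mixture. They prove global geodesic log-concavity when the components have a common mean, commuting covariances and nonpositive precision covariances. They also report Ricci curvature at the junction as a diagnostic.

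Three questions remain. First, shared-mean mixtures are unimodal, so the guarantee does not reach separated modes or loops. Second, the distortion of $P^2$ grows like $\sigma^{-2}$ on thin components, and it is unclear whether such growth can be avoided. Third, negative curvature might be a feature of this one metric or a requirement for all of them.

We answer these questions as follows.

- For every clean mixture of manifolds, we construct a metric with nearly optimal likelihood along shortest paths and with distortion independent of the noise (Theorem 1). For two manifolds, clean intersection is also necessary (Proposition 5).
- For every shared-mean Gaussian mixture, we give a rank-two modification of the Euclidean metric along whose geodesics the likelihood never dips (Theorem 2). No commutation or sign condition is needed.
- We prove that strongly negative Ricci curvature is necessary at a crossing of curves (Theorem 3). This separates curved geometries from all single-Gaussian pullbacks by a factor of order at least $1/\sigma$.

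Section 2 fixes the setting, Section 3 presents the constructions, and Section 4 presents the obstructions. Appendix A covers earlier work, and Appendix B contains the proofs.

## 2 Background

A smooth metric $g$ on $\mathbb R^d$ has *distortion at most $D$* if
$$|u|\le |u|_g\le D|u|$$
for all tangent vectors $u$. Such a metric is complete. Up to scaling, the pullback of the Euclidean metric by a flow $\phi$ has distortion $\operatorname{Lip}(\phi)\operatorname{Lip}(\phi^{-1})$.

**Mixtures of manifolds.** Let $M_1,\dots,M_K\subset\mathbb R^d$ be properly embedded smooth submanifolds without boundary, of dimensions $0\le m_k\le d$. Let $S$ be their union. Let $\mu=\sum_k\mu_k$ be a probability measure, where $\mu_k$ has a smooth positive density on $M_k$. Up to an additive constant, the negative log-density of $\mu*\mathcal N(0,\sigma^2\mathrm{Id})$ is
$$f(x)=-\log\int e^{-|x-y|^2/2\sigma^2}\,d\mu(y)\ \ge 0. \tag{1}$$

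The manifolds *intersect cleanly* if every intersection $\bigcap_{k\in J}M_k$ is locally a submanifold with tangent space $\bigcap_{k\in J}TM_k$. Transverse families intersect cleanly, and so do all families of affine subspaces. The setting therefore contains every Gaussian mixture with covariances $\Sigma_k+\sigma^2\mathrm{Id}$, where $\Sigma_k\succeq0$.

**Likelihood along paths.** A density with two strict local maxima is not geodesically log-concave for any complete metric. We therefore compare a geodesic with the best available path. For a closed box $Q$ and $x,y\in Q$, define the *bottleneck*
$$B_Q(x,y)=\inf_z\max_t f(z(t)),$$
where $z$ ranges over paths from $x$ to $y$ in $Q$. If $S\subset Q$, projection onto $Q$ does not increase $f$, so the restriction to $Q$ has no effect.

## 3 Noise-Independent Multimodal Geometry

**Theorem 1 (Near-optimal likelihood at bounded distortion).** *Suppose that the $M_k$ intersect cleanly. For every box $Q$ and $\varepsilon\in(0,1]$ there are $D,c,\sigma_0>0$, depending only on $\mu,Q,\varepsilon$, with the following property. For every $\sigma\le\sigma_0$ there is a smooth metric on $\mathbb R^d$ of distortion at most $D$ such that every minimizing geodesic $z$ between points $x,y\in Q$ satisfies*
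$$\max_t f(z(t))\le\begin{cases}B_Q(x,y)+\varepsilon,& B_Q(x,y)\le c\sigma^{-2},\\ (1+\varepsilon)B_Q(x,y),& B_Q(x,y)>c\sigma^{-2}.\end{cases}$$

The first case includes all endpoints within a fixed distance of one path component of $S\cap Q$. For these endpoints, no path in $Q$ improves the minimum density of the geodesic by more than a factor $e^\varepsilon$. The second case covers travel between separated modes. Components of different dimensions, loops and multiple junctions are all allowed.

The construction starts from a vector field $X$ that makes an acute angle with $\nabla f$. We set
$$g_X=\mathrm{Id}-\xi\xi^\top+\nu\nu^\top,\qquad \xi=\frac{X}{|X|},\quad \nu=\frac{\nabla f}{|\nabla f|}. \tag{2}$$
The distortion of $g_X$ depends only on the angle between $\xi$ and $\nu$. The convexity of the sublevel sets of $f$ under $g_X$ is governed by $DX$, and the Hessian of $f$ plays no role.

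It is therefore useful to find a convex, or nearly convex, Lipschitz function whose gradient points away from all nearby manifolds at once. Writing $d_J=\operatorname{dist}(\cdot,\bigcap_{k\in J}M_k)$, we show that
$$\Phi=\sum_{J\ne\emptyset}\Lambda^{|J|}\,d_J\prod_{j\notin J}\theta\!\left(\frac{d_J}{d_{J\cup\{j\}}}\right) \tag{3}$$
does this near a junction, for a cutoff $\theta$ and a large constant $\Lambda$. This function does not involve $\sigma$. It handles all likelihood levels outside a bounded number of windows, in which modes can appear or merge. Inside those windows we raise the metric in a bounded number of steps.

### 3.1 Gaussian stars

When the means coincide, no windows are needed. Let
$$p=\sum_{k=1}^K w_k\,\mathcal N(0,A_k),\qquad A_k=\Sigma_k+\sigma^2\mathrm{Id},\qquad V_k=\operatorname{range}\Sigma_k.$$
Let $\kappa\ge1$ bound the ratio of any two nonzero eigenvalues of each $\Sigma_k$. Let $H\ge1$ satisfy
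$$\operatorname{dist}\Big(x,\bigcap_{k\in J}V_k\Big)\le H\max_{k\in J}\operatorname{dist}(x,V_k)\qquad\text{for all }x,\ J\neq\emptyset. \tag{4}$$
Such an $H$ always exists and depends only on the relative position of the subspaces.

**Theorem 2 (Exact guarantee for Gaussian stars).** *For all weights, all $\sigma>0$ and all $d$, there is a smooth metric of distortion at most $C(K,H)\sqrt\kappa$ such that $p$ has no interior local minimum along any nonconstant geodesic. In particular, every geodesic $z$ from $x$ to $y$ satisfies*
$$p(z(t))\ge\min\{p(x),p(y)\}.$$
*The metric is a constant multiple of (2), with $X$ the gradient of a convex function.*

For a single Gaussian one may take $X=\nabla f$. Then $g_X=\mathrm{Id}$, which recovers the straight latent geodesics of [2].

Both theorems can be applied in latent space. A bi-Lipschitz flow with constant Jacobian determinant transfers them to data space and multiplies the distortion by at most $\operatorname{Lip}(\phi)\operatorname{Lip}(\phi^{-1})$.

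## 4 Curvature and Other Obstructions

**Curvature.** The next result applies to every metric, however it is constructed.

**Theorem 3 (Junctions force negative Ricci curvature).** *Suppose that the $M_k$ are cleanly intersecting curves, two of which pass through an interior point $o$ of $Q$ with different tangent lines. Fix $E\ge0$ and a neighbourhood $U\subset Q$ of $o$. There is $c>0$ such that the following holds for all small $\sigma$.*

*Let $g$ have distortion at most $D\le c/\sigma$, and suppose that its minimizing geodesics between points $x,y\in S\cap U$ satisfy $\max f\le B_Q(x,y)+E$. Then*
$$\inf_{|u|_g=1}\operatorname{Ric}_g(u,u)\le-\frac{c}{D^2\sigma^2}.$$

Pullbacks of constant metrics are flat. Hence a flow whose straight latent paths meet this likelihood guarantee must have $\operatorname{Lip}(\phi)\operatorname{Lip}(\phi^{-1})>c/\sigma$. On the same data, Theorem 1 gives bounded distortion.

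**Log-concavity.** Even for unimodal stars, Theorem 2 cannot be strengthened to log-concavity.

**Proposition 4 (Cost of log-concavity).** *Take the planar star with equal weights, $\Sigma_1=\operatorname{diag}(1,0)$ and $\Sigma_2=\operatorname{diag}(0,1)$. For small $\sigma$, a metric that makes it geodesically log-concave has distortion at least $1/(36\sigma^2\log(1/\sigma))$.*

By [1, Theorem 1], $P^2$ makes this star log-concave, and after scaling its distortion is at most $1+\sigma^{-2}$. Thus $P^2$ is optimal here up to a logarithm, and its poor conditioning comes from the log-concavity requirement itself.

**Hypotheses and error terms.**

**Proposition 5 (Clean intersection is necessary).** *Let $K=2$. If the conclusion of Theorem 1 holds for every box and some $\varepsilon$, then $M_1$ and $M_2$ intersect cleanly.*

*Remark 6.* The error $\varepsilon$ cannot be zero if $f$ has a nondegenerate saddle inside $Q$. For separated modes, the relative error cannot in general be made additive. Both facts are verified in Appendix B.5.

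## 5 Conclusion

Clean mixtures of manifolds admit geometries whose shortest paths have nearly optimal likelihood and whose distortion stays bounded as the noise vanishes. At a crossing, this requires giving up both flatness and exact log-concavity.

The star metric is explicit up to a smoothing step. Theorem 1 is an existence result, and its constant may grow quickly with $d$, $K$ and $1/\varepsilon$. We do not address the uniqueness of geodesics or the cost of computing them. We also leave open whether pairwise clean intersection suffices when $K\ge3$.

## A Related Work

**Density-aware geometry.** The closest likelihood guarantees are those of [1, 2], described in the introduction. Conformal metrics such as $p^{-\beta}\mathrm{Id}$ penalize low density [4, 5], and power-weighted path distances approach a bottleneck distance as the exponent grows [6]. For thin data on a fixed box, however, the distortion of $p^{-\beta}\mathrm{Id}$ is exponential in $\sigma^{-2}$. Chen, Li and Yao [7] relate density-induced metrics to the intrinsic geodesics of a single noisy manifold. We know of no earlier likelihood guarantee at noise-independent distortion for intersecting manifolds.

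**Making a function geodesically convex.** Wang and Ye [8] give criteria and obstructions. Boumal, Criscitiello and Rebjock [9] construct complete convexifying metrics for smooth Polyak–Łojasiewicz functions. These results concern existence, whereas our concern is distortion. Lipschitz lower bounds such as those of [16] concern transporting a Gaussian onto separated modes. Theorem 3 assumes no transport of measure and applies to unimodal data as well.

**Borrowed ideas.** Lemma 7(c) reverses Sharafutdinov's argument [10]: he obtains a contracting flow from convexity, and we obtain convexity from a contracting flow. Condition (4) is the linear regularity used in the study of products of projections. Lemma 8 was motivated by the boundedness and finite-length theorems for such products [11, 12], and its nested cutoffs resemble those used for stratified sets. Lemma 10 is Laplace's method; see [7] for finer expansions. Theorem 3 rests on the excess estimate of [13, 14]. The last step of Proposition 5 is a case of the implication from quadratic growth to the Morse–Bott property [15].

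## B Geometric Derivations

### B.1 The rank-two metric

**Lemma 7.** *Let $f,\omega,X$ be smooth on an open set $U$. Assume that*
$$\langle X,\nabla f\rangle\ge |X||\nabla f|/L>0,\qquad X(\omega)|u|^2+\langle DX\,u,u\rangle>0\quad(u\ne0),$$
*and put $g=e^{2\omega}g_X$.*

*(a) The eigenvalues of $g_X$ lie in $[1/(2L^2),2]$.*

*(b) $\operatorname{Hess}_gf(u,u)>0$ whenever $u\neq0$ and $df(u)=0$.*

*(c) Let $z$ be a smooth curve in $\{f\ge t\}$ on which $f$ is not constant. Suppose that the flow of $-X$ carries each point of $z$, within $U$, to $\{f=t\}$. Then the resulting curve is strictly shorter than $z$ under $g$.*

*Proof.* If $\alpha$ is the angle between $\xi$ and $\nu$, the eigenvalues of $g_X$ other than $1$ are $1\pm\sin\alpha$. Since $1-\sin\alpha\ge\frac12\cos^2\alpha$, part (a) follows.

Let $q=e^{2\omega}(\mathrm{Id}-\xi\xi^\top)$, so that $q(u,u)=e^{2\omega}\min_s|u-sX|^2$. The linearized flow of $X$ preserves $X$. Differentiating along that flow gives, with $u_\perp=u-\langle u,\xi\rangle\xi$,
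$$(\mathcal L_Xq)(u,u)=2e^{2\omega}\big(X(\omega)|u_\perp|^2+\langle DX\,u_\perp,u_\perp\rangle\big)\ge0. \tag{5}$$

The covector $g(X,\cdot)$ is a positive multiple of $df$. Hence $\operatorname{grad}_gf=\beta X$ with $\beta>0$, and $\operatorname{Hess}_gf=\frac\beta2\mathcal L_Xg$ on $\ker df$. The difference $g-q$ is a multiple of $df\otimes df$, so its Lie derivative vanishes on $\ker df$. A nonzero $u\in\ker df$ has $u_\perp\ne0$, and (5) gives (b).

For (c), the time needed to reach $\{f=t\}$ is smooth along $z$. The new velocity is the transported old velocity plus a multiple of $X$. Since $q$ annihilates $X$, (5) shows that its $q$-norm does not increase. The $g$-norm equals the $q$-norm on the new curve, and exceeds it on $z$ wherever $df(\dot z)\ne0$. ∎

### B.2 A potential for clean intersections

**Lemma 8.** *Let $N_1,\dots,N_n$ be cleanly intersecting submanifolds of positive codimension through a point $o$, and let $d_k=\operatorname{dist}(\cdot,N_k)$. On a ball around $o$ there is a Lipschitz function $\Phi\ge0$, vanishing at $o$, such that $\Phi+C'|x|^2$ is convex for some $C'$ and*
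$$\langle\nabla\Phi,\nabla d_k\rangle\ge2\quad\text{almost everywhere, for every }k.$$
*For linear subspaces, this holds on all of $\mathbb R^d$ with $C'=0$, and $\operatorname{Lip}\Phi$ is bounded in terms of $n$ and the constant $H$ of (4).*

*Proof.* For nonempty $J$, let $N_J=\bigcap_{k\in J}N_k$, with distance function $d_J$ and nearest-point map $\pi_J$. Let $\Pi_J$ be the orthogonal projector onto the complement of $T_{\pi_Jx}N_J\oplus\mathbb R\nabla d_J$. Until the last step we work at points $x\notin\bigcup_k N_k$ near $o$. All $O(\cdot)$ terms vanish for linear subspaces.

**Distance estimates.** For $k\in J$ and $v=x-\pi_Jx$,
$$d_k(x)=\operatorname{dist}(v,T_{\pi_Jx}N_k)+O(|v|^2).$$
By cleanness, $v$ is orthogonal to the intersection of these tangent spaces. Compactness therefore gives $H\ge1$ with $d_J\le H\max_{k\in J}d_k$ near $o$. Below, $C\ge1$ depends only on $n$ and $H$. We also have the standard formula
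$$\nabla^2d_J=\Pi_J/d_J+O(1). \tag{6}$$

Let $I\subset J$, and let $P_I$ be the normal projector of $N_I$ at $\pi_Ix$. The points $\pi_Ix$ and $\pi_Jx$ lie in $N_I$, within $2d_J$ of each other. Hence $P_I=O(d_J)$ on $T_{\pi_Jx}N_J$, and $P_I\nabla d_J=(d_I/d_J)\nabla d_I+O(d_J)$. Splitting $u$ into its tangential part, its part along $\nabla d_J$, and $\Pi_Ju$, we obtain
$$\begin{aligned}\langle\nabla d_I,\nabla d_J\rangle&=d_I/d_J+O(d_J),\\ |\Pi_Iu|+\big|\langle\nabla d_I-\tfrac{d_I}{d_J}\nabla d_J,u\rangle\big|&\le2|\Pi_Ju|+O(d_J|u|).\end{aligned} \tag{7}$$

**Active sets.** Put $\delta=1/(4H)$. Let $\theta$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,\delta]$ and to $0$ on $[2\delta,\infty)$. Define $\Phi=\sum_J\Lambda^{|J|}\varphi_J$ as in (3), with $\varphi_J=0$ on $N_J$. Each $\varphi_J$ is $C$-Lipschitz.

Call $J$ *active* at $x$ if $d_J\le2\delta d_{J\cup\{j\}}$ for all $j\notin J$. Call it *full* if the same holds with $\delta$ in place of $2\delta$. Inactive terms vanish near $x$. If $J$ is full, then $\varphi_J$ and $d_J$ have the same derivatives at $x$. We use two facts.

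- *Active sets are nested.* If $I$ and $J$ were active and incomparable, then $d_{I\cup J}\le H\max(d_I,d_J)\le\frac12d_{I\cup J}$.
- *Every $J$ lies in a full set $J^*$ with $d_{J^*}\le\delta^{-n}d_J$.* To find one, repeatedly add an index that violates fullness.

Suppose that $J$ is active but not full. Let $E$ be the set of $j\notin J$ with $d_J>\delta d_{J\cup\{j\}}$, and put $\hat J=(J\cup E)^*$. Then $\hat J\supsetneq J$ is full, and $d_J\le d_{\hat J}\le Cd_J$.

To second order at $x$, $\varphi_J$ is a function $F$ of the distances $d_I$, where $I=J$ or $I=J\cup\{j\}$ with $j\in E$. All these sets satisfy $J\subset I\subset\hat J$. The function $F$ is homogeneous of degree one, with $|\partial F|\le C$ and $|\partial^2F|\le C/d_J$. The chain rule gives
$$\nabla^2\varphi_J=\sum_I\partial_IF\,\nabla^2d_I+\sum_{I,I'}\partial^2_{II'}F\,\nabla d_I\nabla d_{I'}^\top.$$
By homogeneity, $\sum_{I'}\partial^2_{II'}F\,d_{I'}=0$. In the second sum we may therefore replace each $\nabla d_I$ by $\nabla d_I-(d_I/d_{\hat J})\nabla d_{\hat J}$. Now (6) and (7) yield
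$$\nabla^2\varphi_J\succeq-C\frac{\Pi_{\hat J}}{d_{\hat J}}-O(1),\qquad \langle\nabla\varphi_J,\nabla d_k\rangle\ge-C\frac{d_k}{d_{\hat J}}-O(d_{\hat J})\quad(k\in J). \tag{8}$$

**Summation.** Fix $C$ as above and take $\Lambda=2^{n+2}C\delta^{-n}$. For every $I$,
$$C\sum_{J\subsetneq I}\Lambda^{|J|}\le\tfrac14\delta^n\Lambda^{|I|}. \tag{9}$$
By (6), (8) and (9), the term of each full set $I$ absorbs the negative parts of all terms with $\hat J=I$. Hence $\nabla^2\Phi\succeq-O(1)$.

Next fix $k$ and let $I_0=\{k\}^*$, so that $d_k/d_{I_0}\ge\delta^n$. Every active set contains $I_0$ or is strictly contained in it. By (7)–(9), the sets containing $I_0$ contribute at least
$$\tfrac34\sum_{I\supset I_0\text{ full}}\Lambda^{|I|}\frac{d_k}{d_I}-O(|x-o|)\ \ge\ \tfrac34\delta^n\Lambda^{|I_0|}-O(|x-o|)$$
to $\langle\nabla\Phi,\nabla d_k\rangle$. By (9), the other sets contribute at least $-\frac14\delta^n\Lambda^{|I_0|}$. The total is at least $4-O(|x-o|)$, which exceeds $2$ on a small ball.

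**Crossing the manifolds.** Almost every line avoids the $N_J$ of codimension at least two and crosses the hypersurfaces transversally. At such a crossing, let $J_0$ index the hypersurfaces that are met. They coincide locally. Thus $\varphi_J=0$ for $J\subsetneq J_0$, while $\varphi_{J_0}=d_{J_0}$ and all other terms are smooth. The derivative of $\Phi$ along the line therefore jumps upward. The Hessian bound gives the asserted convexity along almost every line, and continuity gives it everywhere. ∎

**Corollary 9.** *Let $N_1,\dots,N_n$ be properly embedded, cleanly intersecting and of positive codimension. Let $W$ be compact. There are $r\in(0,1]$ and $C_1\ge1$ such that, for every $\tau>0$, some smooth field $X$ on $\mathbb R^d$ satisfies*
$$|X|\le C_1,\qquad\langle DX\,u,u\rangle\ge-C_1|u|^2,\qquad\langle X,\nabla d_k\rangle\ge1\ \text{ on }W\cap\{\tau\le d_k\le r\}.$$

*Proof.* At each $o\in W$, apply Lemma 8 to the manifolds through $o$, taking $\Phi_o=0$ if there are none. Shrink the ball so that its closure avoids the other manifolds. Choose a finite subcover and a smooth partition of unity $\chi_o$ on $W$.

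Take $r$ smaller than the distances from these balls to the manifolds they avoid. Set $X=\sum_o\chi_o\nabla\tilde\Phi_o$, where $\tilde\Phi_o$ is a mollification of $\Phi_o$. The first two bounds are uniform in the mollification scale. The third holds once that scale is small enough in terms of $\tau$. ∎

### B.3 Gaussian stars

*Proof of Theorem 2.* Let $\Phi_0$ be the convex function of Lemma 8 for the proper subspaces among the $V_k$, or $0$ if there are none. Let $L_0=\operatorname{Lip}\Phi_0$. Put
$$\Phi=\Phi_0+2\sqrt\kappa\,(L_0+2)|x|,\qquad L=L_0+2\sqrt\kappa\,(L_0+2).$$

**The angle.** Write $A_k^{-1}x=v+w$, where $v=\sigma^{-2}(x-\pi_kx)$ and $w=A_k^{-1}\pi_kx\in V_k$. The condition number of $A_k$ on $V_k$ is at most $\kappa$, so
$$\langle x,v+w\rangle\ge d_k|v|+|\pi_kx||w|/\sqrt\kappa .$$
If $|\pi_kx|\ge d_k$, the second term is at least $|x||w|/(2\sqrt\kappa)$. Otherwise $|w|\le\sigma^{-2}|\pi_kx|\le|v|$, and the first term is at least $|x||w|/2$. Hence, almost everywhere,
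$$\langle\nabla\Phi,A_k^{-1}x\rangle\ge2|v|-L_0|w|+(L_0+2)|w|\ge2|A_k^{-1}x|.$$

Let $\Phi_s$ be the convolution of $\Phi$ with a Gaussian of width $s$. It is $L$-Lipschitz and satisfies $|x|\le\Phi_s\le L|x|+O(s)$. Its Hessian is positive definite, because $\Phi$ is convex and is affine on no line.

The gradient $\nabla f$ is a convex combination of the vectors $A_k^{-1}x$. Thus $\langle\nabla\Phi_s,\nabla f\rangle\ge2|\nabla f|-O(s)$ uniformly in $x$, and $|\nabla f|$ is at least a positive multiple of $|x|$. Outside any given ball around $0$, we get $\langle\nabla\Phi_s,\nu\rangle\ge3/2$ for small $s$.

**The origin.** Choose $\rho>0$ such that $\nabla^2f\succ0$ for $|x|\le\rho$. Let $\vartheta$ be smooth, zero on $(-\infty,\rho/2]$, with $\vartheta',\vartheta''>0$ beyond that interval. Take $s$ so small that $\vartheta(\Phi_s)=0$ for $|x|\le\rho/(4L)$ and the angle bound holds outside this ball.

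Let $\chi$ be smooth, compactly supported and equal to $1$ for $|x|\le\rho$. For small $\eta>0$, define
$$X=\nabla\big(\vartheta(\Phi_s)+\eta\chi f\big).$$
For $0<|x|\le\rho$, we have $DX\succ0$, and $X$ is a nonzero element of the convex cone $\{v:\langle v,\nu\rangle\ge|v|/L\}$. For $|x|\ge\rho$, the gradient of $\vartheta(\Phi_s)$ has both properties strictly. They survive the compactly supported perturbation when $\eta$ is small.

Near the origin $X=\eta\nabla f$, so $g_X=\mathrm{Id}$ there and $g_X$ extends smoothly. By Lemma 7(a), the metric $2L^2g_X$ has distortion at most $2L$. By Lemma 7(b), $f$ has no interior local maximum along a nonconstant geodesic at any $x\ne0$. It has none at the origin either, because that is its strict minimum. ∎

### B.4 Mixtures of manifolds

Define $f_k$ as in (1) with $\mu_k$ in place of $\mu$. Put $\gamma_k=e^{f-f_k}$, $d_k=\operatorname{dist}(\cdot,M_k)$ and $b_k=m_k\log(1/\sigma)$.

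**Lemma 10.** *Let $W$ be compact. There are $r_0,C_0>0$ such that, for all small $\sigma$,*
$$f_k=\frac{d_k^2}{2\sigma^2}+b_k+u_k\quad\text{near }W\cap\{d_k\le r_0\},$$
*where $u_k$ is smooth on $\mathbb R^d$ and $|u_k|+|\nabla u_k|\le C_0$. If $d_k\ge r\ge\sigma$, then*
$$e^{-f_k}\le e^{-r^2/2\sigma^2},\qquad|\nabla e^{-f_k}|\le r\sigma^{-2}e^{-r^2/2\sigma^2}.$$
*Finally, $\sigma^2f\to\frac12\operatorname{dist}(\cdot,S)^2$ uniformly on $W$.*

*Proof.* For $x$ near a point of $M_k$, the Morse lemma with parameters gives local coordinates $w$ for $y\in M_k$ in which $|x-y|^2=d_k(x)^2+|w|^2$. Thus
$$\sigma^{-m_k}e^{d_k^2/2\sigma^2}e^{-f_k}=\int e^{-|w|^2/2}a(x,\sigma w)\,dw+O(e^{-c/\sigma^2})$$
in $C^1$. Here $a\ge0$ is smooth and compactly supported in $w$, with $a(x,0)>0$. The right side is bounded in $C^1$ and bounded away from zero. Compactness and a cutoff give $u_k$.

The tail bounds follow by bounding the integrand and its gradient. The last assertion holds because balls of a fixed radius, centred in a bounded part of $S$, have $\mu$-mass bounded below. ∎

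For $C\ge1$, call a compact set *$(C,\rho)$-joinable* if any two of its points at distance $l\le\rho$ are joined inside it by a path of length at most $Cl$.

**Lemma 11 (Walls).** *Let $\Omega\subset Q$ be $(C,\rho)$-joinable. There is $\Gamma=\Gamma(C,\rho,Q)$ with the following property. Let $g$ have distortion at most $D$. Suppose that, for some $\alpha\ge1$ and $0<\eta\le\rho/4$,*
$$|u|_g\le\alpha|u|\ \text{ on }\Omega,\qquad|u|_g\ge\Gamma\alpha|u|\ \text{ at distance at least }\eta\text{ from }\Omega.$$
*Then minimizing geodesics between points of one component of $\Omega$ stay within distance $3D\eta$ of $\Omega$.*

*Proof.* Cover $Q$ by $N$ open balls of diameter $\rho$, and take $\Gamma=2CN$. Two points of one component are linked by a chain in $\Omega$ with at most $N$ steps, each of size at most $\rho$. Their $g$-distance is therefore at most $\alpha CN\rho$.

Consider a maximal arc of the geodesic at distance greater than $\eta$ from $\Omega$. Its Euclidean length $l$ is at most $CN\rho/\Gamma=\rho/2$. Join its ends to their nearest points in $\Omega$, and join those points inside $\Omega$. Minimality gives
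$$\Gamma\alpha l\le2D\eta+\alpha C(l+2\eta).$$
Hence $l\le4D\eta$, and the arc stays within $\eta+l/2\le3D\eta$ of $\Omega$. ∎

*Proof of Theorem 1.* Throughout, $\sigma$ is small, and constants do not depend on $\sigma$.

**Step 0: setup.** Let $W$ be a box containing the $3$-neighbourhood of $Q$, and apply Lemma 10. Choose a cubical grid whose cells have diameter at most $\min\{1,\varepsilon/(24C_0)\}$.

After a generic translation, Sard's theorem makes every intersection of grid hyperplanes transverse to every intersection of the $M_k$. The grid hyperplanes meeting $W$ and the $M_k$ of positive codimension then form a clean family. Apply Corollary 9 to this family, with $r\le r_0$. The parameter $\tau\le\sigma^2$ will be chosen last. Enlarge $Q$ to the smallest box containing it that is a union of cells. This can only lower $B_Q$.

Put $t_*=r^2/(400\sigma^2)$ and define the *height*
$$h=\begin{cases}f,&f\le t_*,\\ t_*+\log(f/t_*),&f>t_*.\end{cases}$$
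Let $\beta(x,y)$ be the bottleneck of $h$ in $Q$. We will prove that minimizing geodesics satisfy
$$\max_t h(z(t))\le\beta(x,y)+\varepsilon. \tag{10}$$
If $B_Q\le t_*/2$, this gives $\max f\le B_Q+\varepsilon$. Otherwise it gives $\max f\le e^\varepsilon B_Q$, since $dh/df\ge1/f$ for $f\ge1$. Replacing $\varepsilon$ by $\varepsilon/2$ then proves the theorem.

**Step 1: regular heights.** Set $T=2(C_0+\log K)+2$ and
$$\mathcal C=\bigcup_j[b_j-T,b_j+T]\ \cup\ [t_*+4,\infty).$$
Consider $x\in W$ with $h(x)\notin\mathcal C$. Then $f\le r^2/(4\sigma^2)$, and $|f-b_j|\ge T$ for all $j$.

In $\nabla f=\sum_k\gamma_k\nabla f_k$, the terms with $d_k>r$ or $d_k<\tau$ are bounded, by Lemma 10. With $G=\sigma^{-2}\sum_{d_k\le r}\gamma_kd_k$, we obtain
$$\langle X,\nabla f\rangle\ge G-O(1),\qquad|\nabla f|\le G+O(1).$$

Choose $k$ with $\gamma_k\ge1/K$. Then $0\le f_k-f\le\log K$, so $d_k\le r$ and $|d_k^2/2\sigma^2-(f-b_k)|\le T/2$. This forces $f-b_k\ge T$ and $d_k\ge\sigma\sqrt{f-b_k}$. In particular $G\ge1/(K\sigma)$ is large, and
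$$\langle X,\nabla f\rangle\ge\frac G2\ge\max\left\{\frac{|X||\nabla f|}{4C_1},\ \frac{\sqrt{f-b_k}}{2K\sigma}\right\}. \tag{11}$$

Define $\lambda$ by $\lambda(0)=0$ and
$$\lambda'(t)=4KC_1\sigma\sum_j\big(1+(t-b_j)^2\big)^{-1/4},$$
with this derivative smoothly cut off between $r^2/\sigma^2$ and $2r^2/\sigma^2$. Each summand has integral $O(1/\sigma)$ over $[0,2r^2/\sigma^2]$. Hence $\lambda$ is bounded on $[0,\infty)$ independently of $\sigma$. By (11) and $f-b_k\ge2$,
$$X(\lambda\circ f)>C_1\quad\text{on }W\cap\{h\notin\mathcal C\}. \tag{12}$$

**Step 2: the remaining heights.** A *wall height* is a number $s\in t_*+\frac\varepsilon3\mathbb Z$ with $\operatorname{dist}(s,\mathcal C)\le3$ and $s\le\max_Wh$. Since $\max_Wh\le t_*+O(1)$, the number of wall heights is bounded. For each one we construct a joinable set $\Omega_s$, with constants independent of $\sigma$, such that
$$Q\cap\{h\le s-\varepsilon/12\}\subset\Omega_s\subset Q\cap\{h\le s+\varepsilon/12\}. \tag{13}$$

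If $s\ge t_*+1$, take a sufficiently fine cubical subdivision of $Q$, independent of $\sigma$. Let $\Omega_s$ be the union of its cubes that meet $\{200\operatorname{dist}(\cdot,S)^2\le r^2e^{s-t_*}\}$. The last assertion of Lemma 10 gives (13). Two points closer than the mesh lie in touching cubes, and can be joined through their intersection with at most twice the length. So $\Omega_s$ is joinable.

Otherwise $|s|=O(\log(1/\sigma))$. Put $\bar d_k=\min(d_k,r/2)$. For a closed grid cell $R\subset Q$ with centre $c_R$, define
$$f_R=-\log\sum_k\exp\Big(-\frac{\bar d_k^2}{2\sigma^2}-b_k-u_k(c_R)\Big),\qquad\Omega_s=\bigcup_R\{x\in R:f_R(x)\le s\}.$$
Truncating the distances changes $e^{-f}$ by $O(e^{-r^2/8\sigma^2})=o(e^{-s})$. Freezing the $u_k$ changes the logarithm by at most $\varepsilon/24$. This proves (13).

To prove joinability, take $x,y\in\Omega_s$ at distance $l\le\min(r/2,1/C_1)$, and let $F_t$ be the flow of $-X$. Follow $F_t(x)$ for $0\le t\le l$, then the curve $F_l([x,y])$, and then $F_t(y)$ backwards. This path stays in $W$. Since $F_l$ is $e^{C_1l}$-Lipschitz, its length is at most $(2C_1+3)l$.

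For $w\in[x,y]$ with $d_k(w)\le r$, Corollary 9 gives
$$d_k(F_tw)\le\max\{d_k(w)-t,\tau\}.$$
Also $d_k(w)\le d_k(x)+l$. Hence $\bar d_k\le\max\{\bar d_k(x),\tau\}$ on the first two pieces. Applying the same argument to signed distances shows that these pieces stay within $\tau$ of every closed grid half-space containing $x$. The last piece has the same properties relative to $y$.

Now let $\tau\to0$ and pass to a limit path by Arzelà–Ascoli. If $x\in R$ and $f_R(x)\le s$, the first two limiting pieces lie in $R$ and have $f_R\le s$. The last piece lies in $\Omega_s$ for the same reason. Thus $\Omega_s$ is joinable.

**Step 3: the metric.** Choose a smooth $\chi$ with values in $[0,1]$, supported in $\{x\in\operatorname{int}W:h\notin\mathcal C\}$. Require $\chi=1$ wherever $\operatorname{dist}(x,Q)\le1$ and $\operatorname{dist}(h,\mathcal C)\ge1$. By (11) and Lemma 7(a),
$$g_0=32C_1^2\,e^{2\lambda(f)}\big(\chi g_X+(1-\chi)\mathrm{Id}\big)$$
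has distortion at most a constant $D_0$. Choose joinability constants $(C,\rho)$ that serve for $Q$ and all $\Omega_s$, and let $\Gamma$ be given by Lemma 11.

For each wall height, let $\psi_s$ be smooth with values in $[0,1]$. Require it to vanish within $\eta/2$ of $\Omega_s$ and to equal $1$ at distance at least $\eta$.

Let $a_i$ be the outward signed distances to the hyperplanes bounding $Q$. Let $\vartheta$ be smooth and nondecreasing, equal to $0$ below $\tau$ and to $1$ above $2\tau$. Put $\psi_Q=1-\prod_i(1-\vartheta(a_i))$. This function vanishes on $Q$ and equals $1$ at distance at least $2\sqrt d\,\tau$. Corollary 9 gives $X(\psi_Q)\ge0$ on $W$. Define
$$g_1=(\Gamma D_0)^{2\sum_s\psi_s}g_0,\qquad g=(\Gamma D_1)^{2\psi_Q}g_1,$$
where $D_1$ is a constant bounding the distortion of $g_1$. The distortion of $g$ is at most a constant $D$ that does not depend on $\sigma$, $\eta$ or $\tau$.

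Choose $\eta\le\rho/4$ so that $3D\eta\le r/2$ and $h$ varies by less than $\varepsilon/12$ over distances $3D\eta$ in $W$. Then choose $\tau\le\sigma^2$ so that $\zeta=6D\sqrt d\,\tau$ satisfies $\sqrt d\,\zeta\le\eta/2$.

By (13), the sets $\Omega_s$ increase with $s$. If $\Omega_s$ is the $i$-th set, it satisfies the hypotheses of Lemma 11 with $\alpha=D_0(\Gamma D_0)^{i-1}$.

Lemma 11 also applies to $Q$, with $\alpha=D_1$ and thickness $2\sqrt d\,\tau$. Minimizing geodesics between points of $Q$ therefore stay in the box $Q_\zeta$ obtained by moving each face outward by $\zeta$. The flow of $-X$ preserves $Q_\zeta$, since $\tau\le\zeta\le r$.

**Step 4: proof of (10).** Suppose that a minimizing geodesic from $x$ to $y$ has maximal height $m>\beta(x,y)+\varepsilon$. Let $\mathcal I=[m-2\varepsilon/3,\,m-\varepsilon/3]$.

Assume first that $\mathcal I$ contains a wall height $s$. By (13), $x$ and $y$ lie in one component of $\Omega_s$. Lemma 11 then gives $m\le s+\varepsilon/6$, a contradiction.

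So $\mathcal I$ contains no wall height. It does contain a point of $t_*+\frac\varepsilon3\mathbb Z$, which must be at distance greater than $3$ from $\mathcal C$. Put $t=m-\varepsilon/2$. All heights in $[t,m]$ are then at distance greater than $2$ from $\mathcal C$.

Take a subarc of the geodesic that begins and ends at height $t$, stays in $\{h\ge t\}$ and reaches height $m$. By (11), the flow of $-X$ carries it within $Q_\zeta$ to an arc at height $t$ with the same endpoints.

In this region $\chi=1$. Apart from a constant and the factors involving the $\psi_s$, the metric is $e^{2\omega}g_X$ with $\omega=\lambda(f)+\psi_Q\log(\Gamma D_1)$. By (12) and Lemma 7(c), the new arc is strictly shorter for that metric. It remains to compare the factors involving the $\psi_s$.

- If $s<t-\varepsilon/6$, both arcs are farther than $\eta$ from $\Omega_s$. Thus $\psi_s=1$ on both.
- If $s>t+\varepsilon/6$, every point of the new arc is within $\eta/2$ of a point of $Q$ of height at most $t+\varepsilon/12$. That point lies in $\Omega_s$, so $\psi_s=0$ on the new arc.

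These cases cover all wall heights. The new arc is therefore strictly shorter under $g$, which contradicts minimality. ∎

### B.5 Obstructions

We use the Abresch–Gromoll estimate [13] in the form given in [14, Section 6]. For points $q_\pm$ of a complete Riemannian $d$-manifold, put
$$e(x)=d_g(x,q_+)+d_g(x,q_-)-d_g(q_+,q_-).$$
*There is $\delta=\delta(d)\in(0,\frac12)$ with the following property. If $\operatorname{Ric}\ge-\delta\varrho^{-2}g$, $d_g(o,q_\pm)\ge\varrho/\delta$ and $e(o)\le\delta\varrho$, then $e\le\varrho$ on the closed ball of radius $\varrho$ around $o$.*

*Proof of Theorem 3.* By cleanness, two curves through $o$ either coincide near $o$ or have different tangent lines. In a small Euclidean ball $B(o,2r_1)\subset U$, the set $S$ thus consists of at least four arms leaving $o$ in distinct directions.

By Lemma 10, $f\le\log(1/\sigma)+C_0$ on these arms. The same lemma shows that points of $B(o,r_1)$ with $f\le\log(1/\sigma)+C_0+E$ lie within $O(\sigma)$ of an arm. These neighbourhoods of the arms are disjoint outside some ball $B(o,C_2\sigma)$.

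Let $x,y$ lie on different arms, each within $g$-distance $r_1/3$ of $o$. A minimizing geodesic between them stays in $B(o,r_1)$. By hypothesis it must meet $B(o,C_2\sigma)$. With $w=C_2D\sigma$, this gives
$$d_g(x,y)\ge d_g(x,o)+d_g(o,y)-2w. \tag{14}$$

Put $\varrho=2w/\delta$. If $D\sigma\le c$ and $c$ is small, then $\varrho/\delta\le r_1/3$. Choose $q_\pm$ on two arms at $g$-distance $r_1/3$ from $o$. Choose $x$ on a third arm at $g$-distance $\varrho$ from $o$. By (14),
$$e(o)\le2w=\delta\varrho,\qquad e(x)\ge2\varrho-4w>\varrho.$$
The bound $\operatorname{Ric}\ge-\delta\varrho^{-2}g$ must therefore fail. Since $\varrho=2C_2D\sigma/\delta$, the theorem follows. ∎

*Proof of Proposition 4.* Let $x=(t,0)$ with $t=3\sigma\sqrt{\log(1/\sigma)}$. Then $f(x)-f(0)\to\log2$. The second responsibility at $x$ is $O(\sigma^{9/2})$, so $|\nabla f(x)|\le2t$ for small $\sigma$.

Let $z:[0,1]\to\mathbb R^2$ be a minimizing geodesic from $0$ to $x$. Then $|\dot z|\le d_g(0,x)\le Dt$. Convexity of $f\circ z$ gives
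$$\tfrac12\le f(x)-f(0)\le\langle\nabla f(x),\dot z(1)\rangle\le2Dt^2.\qquad∎$$

*Proof of Proposition 5.* Let $o\in Z=M_1\cap M_2$ be interior to $Q$. Take $x\in M_1$ near $o$, and let $y$ be its nearest point in $M_2$. A path in $S$ through $o$ shows that $B_Q(x,y)=O(\log(1/\sigma))$.

The geodesics from $x$ to $y$ therefore approach $S$ as $\sigma\to0$, and their Euclidean lengths are at most $D|x-y|$. A limit path runs from $M_1$ to $M_2$ inside $S$, so it meets $Z$. Hence $\operatorname{dist}(x,Z)\le D\,d_2(x)$.

Let $F$ be a local defining map of $M_2$, restricted to $M_1$. Then $|F|\ge c\operatorname{dist}(\cdot,Z)$ near $o$. After a linear change of target coordinates, $F=(F',F'')$ with $dF'(o)$ surjective and $dF''(o)=0$.

The submanifold $N=\{F'=0\}$ contains $Z$ near $o$. For $x\in N$ near $o$, with nearest point $x'\in Z$,
$$c|x-x'|\le|F''(x)-F''(x')|\le\tfrac c2|x-x'|.$$
Thus $Z=N$ near $o$, and $T_oZ=\ker dF(o)=T_oM_1\cap T_oM_2$. ∎

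*Verification of Remark 6.* At a nondegenerate saddle, $\operatorname{Hess}_gf$ is negative on some vector $u$, whatever the metric. The hypersurface $\{x:df_x(u)=0\}$ contains regular points arbitrarily close to the saddle. A short geodesic through such a point, in direction $u$, has a strict interior maximum of $f$. Its endpoints can be joined without exceeding their own levels, because $f$ is a local coordinate there. So $\varepsilon=0$ is impossible.

For the second claim, place atoms of weights $w,w,1-2w$ at the vertices of a unit equilateral triangle, and put $t_0=1/(8\sigma^2)$. Choose $x,y$ on the edge between the light atoms, on opposite sides of its midpoint and at distance $2\sigma^2\log(1/w)$ from it. The route around the other two edges gives
$$B_Q(x,y)\le t_0-\tfrac12\log\big(w(1-2w)\big)+o(1).$$
At bounded distortion, a minimizing geodesic has length $O(\sigma^2)$. It crosses the bisector near the midpoint, where $f\ge t_0-\log(2w)-o(1)$. For small $w$, the gap exceeds any prescribed constant. ∎
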